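\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{alg}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Updating Solvers on Truncated Domains, and Cahn-Hilliard Obstacle Steps on Nonobtuse Meshes at the Cost of an Interfacial Band}
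\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-implicit time step for the Cahn-Hilliard equation with obstacle potential leads to linear saddle point problems on truncated domains that change from one iteration to the next. For linear finite elements on a quasi-uniform mesh with $N$ nodes, we construct an approximate inverse in which truncating a node, releasing a node, and reading an entry of the solution each take polylogarithmic work. The truncated domain may be any nonempty set of nodes. The model parameters and the tolerance enter the cost only through their logarithms. We then solve the nonlinear problem without visiting the bulk of the pure phases. Suppose that the mesh is nonobtuse and the mass is lumped, and fix the dimension $d$ and the number of components. After one setup of nearly linear cost, every time step takes polylogarithmic work per node of a band around the current interface. The band extends a distance of order $h+\tau^{1/2}+(\epsilon\tau)^{1/4}$, where $\tau$ is the time step and $\sqrt\epsilon$ is the interface width. For a binary alloy with mean composition away from the pure states, $\epsilon\sim h^2$, $\tau=O(\epsilon)$ and initial energy $O(\sqrt\epsilon)$, the average cost of a step over an evolution of duration at least one is $O(N^{1-1/d})$ up to logarithms. The algorithms are deterministic, and costs are counted in exact arithmetic.
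\end{abstract}

\noindent\textbf{\textit{Subject Classification:}} 65F08, 65K15, 65Y20, 35J86

\section{Introduction}
The equation of Cahn and Hilliard \cite{CH} describes how a quenched alloy separates into phases. For a deep quench the free energy contains an obstacle potential, whose analysis and discretization are due to Blowey and Elliott \cite{BE}. With this potential the alloy is exactly pure outside a layer around the phase boundaries, so one would like to compute only in that layer. For the Allen-Cahn equation this has long been done \cite{NPV}. For the Cahn-Hilliard equation the chemical potential couples all parts of the layer through the bulk. Solvers based on relaxation \cite{BNS}, multigrid \cite{BN}, active sets \cite{BBG}, regularization \cite{BSB} and nonlinear Schur complements \cite{GK,GKS} therefore sweep over the whole mesh. Adaptive coarsening of the bulk makes the sweeps cheaper, but it changes the discrete problem.

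A semi-implicit time step is a block $2\times2$ inclusion for the order parameter $u$ and the chemical potential $w$. The Newton Schur method of Gr\"aser and Kornhuber \cite{GK} guesses the nodes at which $u$ touches the obstacle and truncates them. Up to signs and scaling, it then solves
\begin{align}\label{eq:intro}
\begin{pmatrix}\epsilon\,TKT&-TM\\ MT&\tau K\end{pmatrix}
\begin{pmatrix}u\\ w\end{pmatrix}=\begin{pmatrix}Tf\\ g\end{pmatrix},\qquad u=Tu .
\end{align}
Here $K$ and $M$ are the stiffness and mass matrices, and $T$ is the diagonal projection onto the untruncated nodes.

Kumar \cite{Kumar} studied three block preconditioners for \eqref{eq:intro}, using the norms of Zulehner \cite{Zul}. He proved parameter independent bounds for $T=I$ and conjectured that they survive arbitrary truncation. In those norms they do not (Remark \ref{rem:conj}). His paper also points to two costs that no condition number estimate removes. The preconditioner must be updated whenever $T$ changes. Moreover, each application works on all $N$ nodes, although more than $85\%$ of them are truncated in his evolution of a square.

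In this paper we remove both costs, up to logarithmic factors. We write $\tilde O$ for a bound that hides powers of the logarithms of $N$, of the model parameters and of the tolerance. Meshes are quasi-uniform, and the dimension and the number of components are fixed.
\begin{enumerate}
\item After a setup of cost $\tilde O(N)$, the solution of \eqref{eq:intro} can be maintained at cost $\tilde O(1)$ for each node that is truncated or released, and for each entry of the right-hand side that is changed. Whenever $T\ne0$, any entry of the solution can be read at the same cost (Theorem \ref{th:dyn} and Corollary \ref{cor:dyn}).
\item On nonobtuse meshes with lumped mass, and after a setup of cost $\tilde O(N)$, a complete nonlinear time step costs $\tilde O(1)$ per node within distance $O(h+\tau^{1/2}+(\epsilon\tau)^{1/4})$ of the current interface. This holds for all $\epsilon,\tau>0$ and all data, and is the main result (Theorem \ref{th:step}).
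\item Suppose further that the alloy is binary, with mean composition away from the pure states, and that $\epsilon\sim h^2$ and $\tau=O(\epsilon)$. Then the initial energy controls the size of the band on average in time. For initial energy $O(\sqrt\epsilon)$ and final time at least one, the average cost of a step is $\tilde O(N^{1-1/d})$. No regularity of the evolving interface is assumed (Theorem \ref{th:evol}).
\end{enumerate}
We know of no earlier sublinear bound for this time step.

The closest work on updates is that of Minden, Damle, Ho and Ying \cite{MDHY}. They update factorizations of integral operators at polylogarithmic cost per modified unknown, under assumptions on numerical ranks. The dynamic Laplacian solver of \cite{DGGP} covers all graphs of bounded degree, at a cost per operation that is a power of $N$ and of the inverse tolerance. For the scalar one-sided obstacle problem, a randomized algorithm of cost nearly linear in the size of the whole graph is given in \cite{CPW}.

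Our multilevel recursion is a form of Balaban's block averaging \cite{Bal,Dim}, and is related to gamblets \cite{Owh}. Its decay is proved by the method of Combes and Thomas \cite{CT}. What we add is that the recursion is stable for a saddle point matrix, uniformly over all truncations, and can be updated locally. The nonlinear iteration is an interior point method for monotone complementarity problems \cite{KMY}. We take its potential function from \cite{CLS,vdB} and its detection of changes over dyadic time intervals from \cite{DLY}. Such methods were combined with dynamic elimination for planar flows in \cite{Dong}. Two new estimates for the discrete Cahn-Hilliard equation, Lemmas \ref{lem:decay} and \ref{lem:count}, confine the computation to the band and bound its size.

Section \ref{sec:not} fixes notation. Section \ref{sec:ch} describes the discrete problem and isolates the property of its matrix that survives truncation. The linear solver is constructed in Section \ref{sec:lin} and the nonlinear iteration in Section \ref{sec:ipm}. Section \ref{sec:cost} bounds the cost of a time step and of an evolution.

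\section{Notations}\label{sec:not}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz polyhedron with a conforming, shape regular and quasi-uniform simplicial mesh. Let $\cN$ be its set of $N$ nodes, and let $h$ be the least distance between two nodes in the maximum norm. We measure lengths in units of $h$ and translate, so that $\cN\subset[0,2^L)^d$ with $2^L\le C/h$.

The matrices $K$ and $M$ are the linear finite element stiffness and mass matrices of the rescaled mesh, with natural boundary conditions. They act componentwise on vector valued functions, and $M$ may be consistent or lumped. We write $\|\cdot\|$ for Euclidean and spectral norms, and $|z|_K^2=\ip{Kz}{z}$, $|z|_M^2=\ip{Mz}{z}$. We write $x\sim x'$ for an edge of the mesh, $\dist$ for the graph distance, and $\ball_r(x)$ for its closed balls. For $r\ge1$ we have the standard equivalences
\begin{align}\label{eq:std}
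|z|_M^2\asymp\|z\|^2,\qquad |z|_K^2\asymp\sum_{x\sim x'}|z_x-z_{x'}|^2,\qquad |\ball_r(x)|\asymp\min(r^d,N).
\end{align}

A \emph{cell} of level $k$, $0\le k\le L$, is a nonempty intersection of $\cN$ with a half-open dyadic cube of side $2^k$. Cells of level $0$ are single nodes. For two cells of the same level, $|B-B'|$ is the maximum norm distance between the integer indices of their cubes. Put
\[
(Q_kz)_B=|B|^{-1/2}\sum_{x\in B}z_x,\qquad P_k=Q_k^TQ_k,\qquad q_k=Q_{k+1}Q_k^T,\qquad \pi_k=q_k^Tq_k .
\]
Then $P_k$ and $\pi_k$ are orthogonal projections, $Q_0=I$, and $Q_{k+1}=q_kQ_k$.

Unless stated otherwise, positive constants $c,C$ depend only on $\Omega$, the mesh regularity and the number of components. In the general statements of Sections \ref{sec:lin} and \ref{sec:ipm} they also depend on the constants of Definition \ref{def:adm}. Cost counts memory accesses, comparisons and exact operations on real numbers, including $\sqrt{\cdot}$, $\exp$ and $\log$. For a tolerance $0<\delta<1$ we set
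\[
X=N(\epsilon+\epsilon^{-1})(\tau+\tau^{-1})/\delta,\qquad \cL=\log X .
\]

\section{Cahn-Hilliard Problem with Obstacle Potential}\label{sec:ch}
\subsection{The model}
Consider an alloy with $p+1$ components. Let $e_0,\dots,e_p\in\R^p$ be unit vectors with $e_i\cdot e_j=-1/p$ for $i\ne j$. They sum to zero, and their convex hull $\cG$ is the Gibbs simplex. The concentration of phase $j$ in the state $u\in\cG$ is
\[
u^{(j)}=(1+p\,e_j\cdot u)/(p+1).
\]
We call phase $j$ \emph{present} if $u^{(j)}>0$. A binary alloy has $p=1$ and $\cG=[-1,1]$. The Cahn-Hilliard equation is the $H^{-1}$ gradient flow of
\[
\int_\Omega \frac\epsilon2|\nabla u|^2+\frac12(1-|u|^2)+I_\cG(u)\,dx ,
\]
where $I_\cG$ is the indicator functional. A vector $\beta$ lies in $\partial I_\cG(u)$ if and only if $e_j\cdot\beta=\max_ie_i\cdot\beta$ for every present phase $j$. In particular, $e_j\cdot\beta\ge0$ for such $j$.

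\subsection{Time and space discretizations}
Put $\epsilon_h=\epsilon/h^2$, $\tau_h=\tau/h^2$ and $\eta_h=\epsilon_h\tau_h$. Given the old state $u^o\in\cG^\cN$, the semi-implicit step seeks $u\in\cG^\cN$ and $w$ such that
\begin{align}\label{eq:step}
M(u-u^o)+\tau_hKw=0,\qquad \beta:=M(w+u^o)-\epsilon_hKu\in\partial I_\cG(u)\quad\text{at every node}.
\end{align}
These are the optimality conditions of a strictly convex quadratic program on a polytope. A solution therefore exists, and $u$ is unique.

\begin{definition}
The interface $\cI(u)$ consists of all nodes $x$ except those for which $u$ equals one and the same vertex of $\cG$ at $x$ and at all its neighbours.
\end{definition}

We rescale \eqref{eq:step} and add a multiple of the mass balance to the inclusion. Fix a constant $\kappa\in(0,1]$ with $\kappa K\le M$. Put $\sigma=\min(1,\eta_h^{-1/2})$, $y=\sigma\tau_hw$, and
\begin{align}\label{eq:A}
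\cA=\begin{pmatrix}I&\kappa\sigma I\\0&I\end{pmatrix}
\begin{pmatrix}\sigma^2\eta_hK&-\sigma M\\ \sigma M&K\end{pmatrix},\qquad
\mathcal F=\begin{pmatrix}\sigma^2(\tau_h+\kappa)Mu^o\\ \sigma Mu^o\end{pmatrix}.
\end{align}
Then \eqref{eq:step} becomes
\begin{align}\label{eq:step2}
\cA(u,y)-\mathcal F=-(\sigma^2\tau_h\beta,0),\qquad\beta\in\partial I_\cG(u).
\end{align}
The mass balance is never truncated. Hence the same operations turn \eqref{eq:intro}, written in mesh units, into the restriction of $\cA$ to the subspace $u=Tu$.

\begin{remark}[{\bf Truncation destroys the inf-sup constant}]\label{rem:conj}
In physical units, with $|\Omega|=1$ and $\eta=\epsilon\tau$, the form in \cite{Kumar} is $a(u,v)+(v,r)+(u,q)-\eta a(r,q)$, where $a(u,v)=(\nabla u,\nabla v)+\int u\int v$. The norms are $\|v\|_V^2=a(v,v)+\eta^{-1/2}(v,v)$ and $\|q\|_Q^2=\eta\|q\|_V^2$. Without truncation the inf-sup constant is at least $1/\sqrt2$. Now let $u,v$ be supported in $\Omega_I$, and take $(u,r)=(0,1)$, whose norm is at least $\eta^{1/4}$. The form equals $\int v-\eta\int q$, which is at most $|\Omega_I|^{1/2}\eta^{1/4}\|v\|_V+\eta^{3/4}\|q\|_Q$. So the truncated constant is at most $(|\Omega_I|+\eta)^{1/2}$.
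\end{remark}

\subsection{Properties of the system matrix}
Unlike an inf-sup condition, a lower bound on a quadratic form passes to every subspace. The following bound is the one we need.

\begin{definition}\label{def:adm}
A matrix $\cA=(\cA_{xx'})_{x,x'\in\cN}$ with $m\times m$ blocks is admissible, with constants $0<\gamma\le1\le\Gamma$, if $\|\cA\|\le\Gamma$, if $\cA_{xx'}=0$ unless $x=x'$ or $x\sim x'$, and if
\begin{align}\label{eq:adm}
\ip{e^\phi\cA e^{-\phi}z}{z}\ge\gamma4^{-k}\|z-P_kz\|^2-\Gamma\alpha^2\|z\|^2
\end{align}
for all $z$, all $0\le k\le L$, all $0\le\alpha\le1$, and all $\phi:\cN\to\R$ with $|\phi_x-\phi_{x'}|\le\alpha|x-x'|_\infty$.
\end{definition}

\begin{lemma}[{\bf The Cahn-Hilliard matrix is admissible}]\label{lem:adm}
The matrix \eqref{eq:A} is admissible with $m=2p$ and with constants independent of $h,\epsilon,\tau$. Moreover,
\begin{align}\label{eq:coer}
\ip{\cA z}{z}\ge\tfrac12\kappa^2|z|_K^2,\qquad \|z-P_kz\|^2\le C4^k|z|_K^2 .
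\end{align}
\end{lemma}
\begin{proof}
We have $\max(\sigma^2,\sigma^2\eta_h)=1$, so $\|\cA\|\le C$. For $z=(u,y)$, Young's inequality and $\kappa K\le M$ give
\[
\ip{\cA z}{z}=\sigma^2\eta_h|u|_K^2+\kappa\sigma^2|u|_M^2+\kappa\sigma\ip{Ky}{u}+|y|_K^2
\ge(\sigma^2\eta_h+\tfrac12\kappa^2\sigma^2)|u|_K^2+\tfrac12|y|_K^2 .
\]
This is the first bound in \eqref{eq:coer}.

For the second, extend the finite element function $z$ to $\tilde z$ on $\R^d$ with $\|\nabla\tilde z\|_{L^2}\le C|z|_K$. This is done by applying a Sobolev extension to $z$ minus its mean, and the inequality is invariant under scaling. For a cell $B$, enlarge its cube by a constant to a cube $B^*$ that contains all elements touching $B$. By Poincar\'e's inequality on $B^*$, the contribution of $B$ to $\|z-P_kz\|^2$ is at most $C4^k\|\nabla\tilde z\|_{L^2(B^*)}^2$. The cubes $B^*$ have bounded overlap, so we may sum.

Finally, $\cA_{xx'}=\cA_{x'x}$, because $K$ and $M$ are symmetric. With $t=\phi_x-\phi_{x'}$, the difference $\ip{e^\phi\cA e^{-\phi}z}{z}-\ip{\cA z}{z}$ therefore equals
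\[
\sum_{x,x'}(\cosh t-1)\,z_x^T\cA_{xx'}z_{x'}+\frac12\sum_{x,x'}\sinh t\,\big(z_x^T\cA_{xx'}z_{x'}-z_{x'}^T\cA_{xx'}z_x\big).
\]
The last bracket has modulus at most $C|z_x||z_x-z_{x'}|$. So the difference has modulus at most $C\alpha^2\|z\|^2+C\alpha\|z\||z|_K$. Young's inequality and \eqref{eq:coer} give \eqref{eq:adm}.
\end{proof}

\section{Solver for the Truncated Linear System}\label{sec:lin}
Let $\cA$ be admissible. Each node carries a subspace $Z_x\subset\R^m$, a symmetric positive semidefinite matrix $V_x$ of any norm, and a load $b_x$. Let $T$ be the orthogonal projection onto $Z=\bigoplus Z_x$, and let $V=\operatorname{diag}(V_x)$. The truncated problem is
\begin{align}\label{eq:trunc}
\hat\cA z=Tb,\quad z\in Z,\qquad\text{where }\hat\cA=T(\cA+V)|_Z .
\end{align}

\subsection{A multilevel recursion}
By \eqref{eq:adm} with $\phi=0$, the quadratic form of $\cA+V+4^{-k}P_k$ is at least $\gamma4^{-k}\|z\|^2$. We may thus define
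\[
\cR_k=\big(T(\cA+V+4^{-k}P_k)|_Z\big)^{-1}T,\qquad G_k=4^{-k}Q_k\cR_kQ_k^T,\qquad D_k=I-\tfrac14\pi_k .
\]

\begin{lemma}[{\bf Bounds independent of the truncation}]\label{lem:G}
For all $Z$ and $V$,
\[
\|G_k\|\le1,\qquad \|(G_k)_{BB'}\|\le Ce^{-c|B-B'|},\qquad \|G_kD_k\|\le\rho:=(1+\gamma/2)^{-1/2}\quad(k<L).
\]
\end{lemma}
\begin{proof}
Given $g$, let $v=4^{-k}\cR_kQ_k^Tg$ and $t=Q_kv=G_kg$. Testing the equation for $v$ with $v$ gives
\[
4^k\ip{(\cA+V)v}{v}+\|t\|^2=\ip gt .
\]
Hence $\|G_k\|\le1$. For $k<L$ the first term is at least $\frac\gamma4\|v-P_{k+1}v\|^2\ge\frac\gamma4\|t-\pi_kt\|^2$. Therefore
\[
\|g\|^2\ge2\ip gt-\|t\|^2\ge\|\pi_kt\|^2+(1+\gamma/2)\|t-\pi_kt\|^2\ge(1+\gamma/2)\|D_kt\|^2 ,
\]
where we used $\frac9{16}(1+\gamma/2)\le1$. Thus $\|D_kG_k\|\le\rho$. The matrix $\cA^T$ has the same quadratic form as $\cA$, and it produces $G_k^T$. So $\|G_kD_k\|=\|D_kG_k^T\|\le\rho$ as well.

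Fix $B'$, and let $\phi$ be $\alpha_02^{-k}$ times the maximum norm distance to $B'$, with $\alpha_0\le1$. Then $\phi$ varies by at most $\alpha_0$ on each cell of level $k$, so $\|e^\phi P_ke^{-\phi}-P_k\|\le2\alpha_0$. Multiplication by $e^\phi$ commutes with $T$ and with $V$. By \eqref{eq:adm},
\[
\ip{e^\phi(\cA+V+4^{-k}P_k)e^{-\phi}v}{v}\ge4^{-k}(\gamma-2\alpha_0-\Gamma\alpha_0^2)\|v\|^2 .
\]
For a small constant $\alpha_0$ we obtain $\|e^\phi\cR_ke^{-\phi}\|\le2\cdot4^k/\gamma$. The decay follows, since $\phi=0$ on $B'$ and $\phi\ge\alpha_0(|B-B'|-1)$ on $B$.
\end{proof}

\begin{lemma}[{\bf The recursion}]\label{lem:rec}
Let $H_k=(I-G_kD_k)^{-1}$ and $b^k=Q_k\cR_kb$. Then $b^0=G_0b$, and
\begin{align}\label{eq:up}
G_{k+1}=\tfrac14q_kH_kG_kq_k^T,\qquad b^{k+1}=q_kH_kb^k .
\end{align}
If $\hat\cA$ is invertible, then $\|(I-G_L)^{-1}\|\le1+\|\hat\cA^{-1}\|$. In that case the solution of \eqref{eq:trunc} is $z=z^0$, where
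\begin{align}\label{eq:down}
z^L=(I-G_L)^{-1}b^L,\qquad z^k=H_k\big(b^k+\tfrac14G_kq_k^Tz^{k+1}\big).
\end{align}
\end{lemma}
\begin{proof}
The resolvent identity reads $\cR_{k+1}=\cR_k+4^{-k}\cR_kQ_k^TD_kQ_k\cR_{k+1}$. Applying $Q_k$ gives $Q_k\cR_{k+1}=H_kQ_k\cR_k$, and \eqref{eq:up} follows. In the same way, $Y=4^{-L}Q_L\hat\cA^{-1}TQ_L^T$ satisfies $Y=G_L+G_LY$, so $(I-G_L)^{-1}=I+Y$. Put $z^k=Q_kz$. For every $l$ we have $z=\cR_l(b+4^{-l}Q_l^Tz^l)$. Apply $Q_L$ with $l=L$, and $Q_k$ with $l=k+1$, to get \eqref{eq:down}.
\end{proof}

\subsection{Updating the truncation}
For the nonlinear iteration we need two further features. We let each load $b_x$ be an affine function of a parameter $\vartheta\in\R^2$. We also give each node a \emph{sensor} $\ell_x(z_x,\vartheta)$, which is an affine map with a bounded number of components.

\begin{theorem}[{\bf Solver with polylogarithmic updates}]\label{th:dyn}
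Let $\cA$ be admissible, let $U\ge1$ and $0<\delta<1$, and let $J=\lceil C\log(NU/\delta)\rceil$. At cost $NJ^{O(1)}$ one can build a data structure with the following properties.
\begin{enumerate}
\item The data $(Z_x,V_x,b_x,\ell_x)$ of one node can be replaced at cost $J^{O(1)}$.
\item Suppose that $\|\hat\cA^{-1}\|\le U$ for the current data. Then these data and $\vartheta$ determine a vector $\tilde z$ with $\|\tilde z-z\|\le\delta\|b\|$. Given $x$ and $\vartheta$, the entry $\tilde z_x$ is returned at cost $J^{O(1)}$.
\item Under the same condition, given $\vartheta$ and $\theta>0$, all nodes with $|\ell_x(\tilde z_x,\vartheta)|\ge\theta$ are listed at cost
\[
\Big(1+\theta^{-2}\sum_x|\ell_x(\tilde z_x,\vartheta)|^2\Big)J^{O(1)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} Put $\omega=(1+\Gamma)^{-2}$, $E=I-\omega(\cA+I)$ and $S=(I+\omega TVT)^{-1}T$. The matrix $S$ is block diagonal with $\|S\|\le1$, and $\|E\|^2\le1-2\omega+\omega^2(1+\Gamma)^2=1-\omega$. The equation $v=G_0b$ is equivalent to $v=S(Ev+\omega b)$. Hence $G_0=\omega\sum_{j\ge0}(SE)^jS$.

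Let $[\,\cdot\,]$ delete all blocks with $|B-B'|>J$, and define
\[
\tilde G_0=\Big[\omega\sum_{j<J}(SE)^jS\Big],\qquad
\tilde H_k=\sum_{j<J}(\tilde G_kD_k)^j,\qquad
\tilde G_{k+1}=\big[\tfrac14q_k\tilde H_k\tilde G_kq_k^T\big].
\]
Define $\tilde b^k$ and $\tilde z^k$ by the formulas of Lemma \ref{lem:rec} with these matrices, and put $\tilde z=\tilde z^0$. We store the matrices and the affine functions $\tilde b^k(\vartheta)$. We do not store $\tilde z^k$.

\emph{Accuracy.} Let $\delta_k=\|\tilde G_k-G_k\|_F$. The map $[\,\cdot\,]$ is a contraction in this Frobenius norm. By Lemma \ref{lem:G}, $\|G_k-[G_k]\|_F\le CNe^{-cJ}$, and so $\delta_0\le CNe^{-cJ}$. If $\delta_k\le(1-\rho)/2$, then $\|\tilde G_kD_k\|\le(1+\rho)/2$. This gives $\|\tilde H_k\|\le C$ and
\[
\|\tilde H_k-H_k\|_F+\delta_{k+1}\le C\delta_k+CNe^{-cJ}.
\]
Since $L=O(\log N)$, induction bounds all these errors by $N^Ce^{-cJ}$. The map $b\mapsto z$ of Lemma \ref{lem:rec} is a sum of $L+1$ products of $O(L)$ matrices. Each factor has norm at most $C$, apart from at most one factor $(I-G_L)^{-1}$, of norm at most $1+U$. It follows that $\|\tilde z-z\|\le N^CU^2e^{-cJ}\|b\|\le\delta\|b\|$.

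\emph{Updates.} The matrices $\tilde H_k$ and $\tilde H_k\tilde G_k$ have bandwidth at most $J^2$. A row of either depends only on the rows of $\tilde G_k$ within distance $J^2$, and is computed from them at cost $J^{O(1)}$. Suppose that the data at $x$ change. Let $\varrho_k$ bound the distance from the cell of $x$ to the affected rows of $\tilde G_k$ and $\tilde b^k$. We may take $\varrho_0=J^2$ and $\varrho_{k+1}=(\varrho_k+J^2+1)/2$, so $\varrho_k\le2J^2$. Thus only $J^{O(1)}$ rows are recomputed on each level.

\emph{Queries.} The \emph{halo} of a cell consists of the cells of the same level within distance $2J^2$. By \eqref{eq:down}, the values of $\tilde z^k$ on the halo of $B$ are an affine function of $\vartheta$ and of the values of $\tilde z^{k+1}$ on the halo of the parent of $B$. Indeed, $(3J^2+1)/2\le2J^2$. Call this function the transfer map of $B$. To find $\tilde z_x$, solve the $m\times m$ system on level $L$, and apply the transfer maps of the cells that contain $x$.

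\emph{Searches.} For each cell $B$, the sum $\sum_{x\in B}|\ell_x(\tilde z_x,\vartheta)|^2$ is a quadratic polynomial $\Pi_B$ in $\vartheta$ and the halo values. We store its $J^{O(1)}$ coefficients. They are obtained by composing the polynomials of the children with their transfer maps and adding. An update at $x$ changes only the transfer maps within distance $5J^2$ of the cell of $x$. By induction on the level, the same holds for the polynomials, so an update still costs $J^{O(1)}$. To search, descend from level $L$, and inspect the children of $B$ only if the value of $\Pi_B$ is at least $\theta^2$. At most $\theta^{-2}\sum_x|\ell_x|^2$ cells of each level pass this test.
\end{proof}

\begin{corollary}[{\bf The truncated Cahn-Hilliard system}]\label{cor:dyn}
Consider \eqref{eq:intro} for a binary alloy, with consistent or lumped mass. After a setup of cost $N\cL^{O(1)}$, one can truncate or release a node, or change an entry of $f$ or $g$, at cost $\cL^{O(1)}$. Whenever $T\ne0$, any pair $(u_x,w_x)$ is returned at cost $\cL^{O(1)}$ with error at most $\delta(\|f\|+\|g\|)$.
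\end{corollary}
\begin{proof}
Take $V=0$. Take $Z_x=\{0\}\times\R$ at truncated nodes, and $Z_x=\R^2$ elsewhere. The scalings that lead to \eqref{eq:A} change norms by at most $X^C$, so it suffices to show that $\|\hat\cA^{-1}\|\le X^C$.

Let $z\in Z$ with $\|\hat\cA z\|\le1$, and let $P_Lz$ have the constant value $(\bar u,\bar y)$. By \eqref{eq:coer}, $\|z-P_Lz\|\le C2^L\|z\|^{1/2}$. At an untruncated node $x$ we have $|(\cA z)_x|\le1$ and $(\cA P_Lz)_x=\sigma(M\mathbf 1)_x(\kappa\sigma\bar u-\bar y,\bar u)$. Hence
\[
\|z\|\le C\sqrt N\sigma^{-1}\big(1+2^L\|z\|^{1/2}\big),
\]
and so $\|z\|\le CN4^L\sigma^{-2}$.
\end{proof}

The first block in \cite{Kumar} also contains a multiple of $(M\mathbf 1)(M\mathbf 1)^T$. Since $\mathbf 1^TMu=\mathbf 1^Tg$, this term only shifts $w$ by a known constant.

\section{Iterative Solver for the Nonlinear System}\label{sec:ipm}
Let $\cA$ be admissible, let $0<\zeta<1/2$, and fix subspaces $Z_x^0$. A \emph{local problem} on $\cW\subset\cN$ consists of
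\begin{itemize}
\item subspaces $Z_x$ that equal $Z_x^0$ outside $\cW$;
\item a load $b$ supported in $\cW$, with $\|b\|\le1/\zeta$;
\item vectors $a_1,\dots,a_n\in Z$, $n\ge2$, with $\|a_i\|\le\Gamma$ and $\sum a_i=0$. Each is supported at one node of $\cW$, and each node carries at most $\Gamma$ of them.
\end{itemize}
A \emph{state} is a triple $(z,s,\lambda)$ with
\begin{align}\label{eq:state}
z\in Z,\qquad T\big((\cA+\zeta I)z-b\big)=\sum_i\lambda_ia_i,\qquad s_i=1+a_i^Tz .
\end{align}
We seek a state with $s,\lambda>0$ and small $\sum s_i\lambda_i$. Any two states satisfy
\begin{align}\label{eq:mono}
\sum_i(s_i-s_i')(\lambda_i-\lambda_i')=\ip{(\cA+\zeta I)(z-z')}{z-z'}\ge0 .
\end{align}
Given \emph{anchors} $\bar s_i,\bar\lambda_i>0$ and numbers $c_i$, exactly one state satisfies
\begin{align}\label{eq:line}
s_i/\bar s_i+\lambda_i/\bar\lambda_i=c_i,\qquad i=1,\dots,n .
\end{align}
Indeed, eliminating $\lambda$ gives \eqref{eq:trunc} with $\|\hat\cA^{-1}\|\le1/\zeta$, where $V$ and the load are
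\begin{align}\label{eq:Vb}
\zeta I+\sum_i(\bar\lambda_i/\bar s_i)a_ia_i^T\qquad\text{and}\qquad b+\sum_i\bar\lambda_i(c_i-1/\bar s_i)a_i .
\end{align}

With a small absolute constant $c_*$, put
\begin{gather*}
\Lambda=10\log(10n),\qquad\alpha=c_*/\Lambda,\qquad \mu_t=\zeta^{-3}\alpha^{-4}e^{-t\alpha^2/\sqrt n},\\
j_*=\lceil\log_2\sqrt n\,\rceil,\qquad \theta=\alpha/(20j_*).
\end{gather*}

\begin{alg}\label{alg}
Start with $\bar s_i=1$, $\bar\lambda_i=\mu_0$, $\bar r_i=0$ and $c_i=2$. Let $(z^0,s^0,\lambda^0)$ be the state given by \eqref{eq:line}, and regard all nodes as refreshed at time $0$. For $t=1,2,\dots$, until $2n\mu_t\le\zeta$:
\begin{enumerate}
\item Put $g_i=\sinh(\Lambda\bar r_i)$ and $\Xi=(n+\|g\|^2)^{1/2}$, and replace each $c_i$ by $c_i-\alpha g_i/\Xi$. Let $(z^t,s^t,\lambda^t)$ be the state now given by \eqref{eq:line}. It is represented only implicitly.
\item For each $0\le j<j_*$ with $2^j\mid t$, consider the nodes that were not refreshed at any time strictly between $t-2^j$ and $t$. Mark such a node $x$ if the vector
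\begin{align}\label{eq:sensor}
\Big((s_i^t-s_i^{t-2^j})/\bar s_i,\ (\lambda_i^t-\lambda_i^{t-2^j})/\bar\lambda_i\Big)_{i\text{ at }x}
\end{align}
has norm at least $\theta$. If $2^{j_*}\mid t$, mark every node that carries some $a_i$.
\item Refresh each marked node. That is, for its indices $i$ set $\bar s_i=s_i^t$, $\bar\lambda_i=\lambda_i^t$, $c_i=2$ and $\bar r_i=\log(\bar s_i\bar\lambda_i/\mu_t)$.
\end{enumerate}
The vectors \eqref{eq:sensor} may be evaluated with error $\alpha^2/n$. In step 3 it suffices that $s_i^t/\bar s_i$ and $\lambda_i^t/\bar\lambda_i$ are within $\alpha^2/(2n)$ of $1$.
\end{alg}

\begin{lemma}[{\bf The iterates stay centred}]\label{lem:ipm}
Let $r_i^t=\log(s_i^t\lambda_i^t/\mu_t)$. At the end of each iteration,
\begin{align}\label{eq:inv}
|s_i^t/\bar s_i-1|,\ |\lambda_i^t/\bar\lambda_i-1|\le\alpha/4,\qquad |r_i^t-\bar r_i|\le\alpha,\qquad \Phi^t:=\sum_i\cosh(\Lambda r_i^t)\le5n .
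\end{align}
In particular $|r_i^t|\le1/10$. The next increments $\xi_i=(s_i^{t+1}-s_i^t)/\bar s_i$ and $\xi_i'=(\lambda_i^{t+1}-\lambda_i^t)/\bar\lambda_i$ satisfy $\|(\xi,\xi')\|\le3\alpha$.
\end{lemma}
\begin{proof}
Constants in this proof are absolute. At $t=0$ we have $\lambda_i=\mu_0(1-a_i^Tz)$. Test \eqref{eq:state} with $z$ and use $\sum a_i=0$. This gives $\mu_0\sum(a_i^Tz)^2\le\|b\|^2/(4\zeta)$. So $|a_i^Tz|\le\alpha^2/2$, and \eqref{eq:inv} holds.

Assume \eqref{eq:inv} up to time $t$. After the refresh, the state at time $t$ satisfies \eqref{eq:line} up to a residual of norm at most $\alpha^2$. Hence $\|\xi+\xi'+\alpha g/\Xi\|\le\alpha^2$. By \eqref{eq:mono}, $\sum\bar s_i\bar\lambda_i\xi_i\xi_i'\ge0$. The weights $\bar s_i\bar\lambda_i$ are within a factor $2$ of each other, so
\[
\|\xi\|^2+\|\xi'\|^2\le2\|\xi+\xi'\|^2\le8\alpha^2 .
\]
The new $s$ and $\lambda$ are therefore positive. Expanding the logarithms gives
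\[
r^{t+1}-r^t=-\alpha g/\Xi+e,\qquad\|e\|\le C\alpha^2 ,
\]
where $e$ includes the change $\alpha^2/\sqrt n$ of $-\log\mu_t$ in each entry.

By the mean value theorem, $\Phi^{t+1}-\Phi^t=\Lambda\ip{g'}{r^{t+1}-r^t}$, where $g_i'=\sinh(\Lambda r_i')$ and $|r_i'-\bar r_i|\le C\alpha$. Since $\Xi^2=\sum\cosh^2(\Lambda\bar r_i)$, we have $\|g'-g\|\le Cc_*\Xi$. For small $c_*$ it follows that
\[
\Phi^{t+1}-\Phi^t\le c_*\big(-\|g\|^2/\Xi+Cc_*\Xi\big)\le c_*\big(n/\Xi-\Xi/2\big).
\]
Also $\Phi^t\le2\sum\cosh(\Lambda\bar r_i)\le2\sqrt n\,\Xi$. If $\Phi^t\ge4n$, then $\Xi\ge2\sqrt n$ and $\Phi$ does not increase. Otherwise $\Phi^{t+1}\le4n+\sqrt n\le5n$.

It remains to check the anchors. Let $t_0\le t+1$ be the last time at which the node of $i$ was refreshed. Then $t+1-t_0<2^{j_*}\le2\sqrt n$. So $[t_0,t+1]$ splits into at most $2j_*$ dyadic intervals of lengths $2^j$ with $j<j_*$. At the end of each of them the node was tested and not marked. Hence $s_i/\bar s_i$ and $\lambda_i/\bar\lambda_i$ changed by at most $\theta+\alpha^2/n\le2\theta$ on each. They are thus within $\alpha^2+\alpha/5\le\alpha/4$ of $1$. Since $\log\mu_t$ changed by at most $2\alpha^2$ on $[t_0,t+1]$, we also get $|r_i^{t+1}-\bar r_i|\le\alpha$.
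\end{proof}

\begin{theorem}[{\bf Cost of a local problem}]\label{th:ipm}
After one setup of cost $N\log^{O(1)}(N/\zeta)$, every local problem can be processed at cost $|\cW|\log^{O(1)}(N/\zeta)$. The output is, within error $\zeta$, the restriction to $\cW$ of the vector $z$ of a state with $s,\lambda>0$ and $\sum s_i\lambda_i\le\zeta$.
\end{theorem}
\begin{proof}
Algorithm \ref{alg} stops after $t_*=\sqrt n\log^{O(1)}(N/\zeta)$ iterations. By Lemma \ref{lem:ipm}, its last state has the required properties. We describe the implementation.

Store $c_i$ in the form $c_i^0-\vartheta_1g_i$, with one global number $\vartheta_1$. Step 1 only adds $\alpha/\Xi$ to $\vartheta_1$. The numbers $c_i^0$, $g_i$ and $\Xi$, and the nodal data \eqref{eq:Vb} as functions of $\vartheta_1$, change only when a node is refreshed.

For each $j<j_*$ keep one structure of Theorem \ref{th:dyn} for the admissible matrix $\cA\oplus\cA$, with $U=1/\zeta$. Its first half holds the current data, with parameter $\vartheta_1$. Its second half holds the data that defined the state at the previous multiple of $2^j$, before the refresh at that time. The parameter $\vartheta_2$ is the value that $\vartheta_1$ had then. By \eqref{eq:state} and \eqref{eq:line}, the vector \eqref{eq:sensor} is affine in $\vartheta$ and in the two nodal values. We use it as the sensor of a node that is to be tested, and set all other sensors to zero. A refresh causes $O(1)$ updates in each structure, some at once and the rest at the next multiple of $2^j$.

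At a tested node the anchors were constant during the last $2^j$ increments. By Lemma \ref{lem:ipm}, the computed sensors thus have total norm at most $4\alpha2^j$. The search therefore reports $O(4^jj_*^2)$ nodes and costs $4^j\log^{O(1)}(N/\zeta)$. It is made at most $t_*/2^j$ times. Up to logarithmic factors, searches and refreshes together cost
\[
\sum_{j<j_*}t_*2^{j}+t_*2^{-j_*}n=O(t_*\sqrt n)=n\log^{O(1)}(N/\zeta).
\]

We check that one tolerance serves throughout. We have $\sum s_i=n$. Testing \eqref{eq:state} with $z$ gives $\sum\lambda_i\le\|b\|^2/(4\zeta)+2n\mu_0$. Also $s_i\lambda_i\ge\mu_t/2\ge c\zeta/n$. So $s_i$, $\lambda_i$, the anchors and their reciprocals are at most $(N/\zeta)^C$, and the same holds for $|g_i|$, $|c_i^0|$ and $\vartheta_1$. The tolerance $(\zeta/N)^C$ in Theorem \ref{th:dyn}, with a larger $C$, gives the accuracy that Algorithm \ref{alg} requires.

The setup builds $O(\log N)$ structures with subspaces $Z_x^0$, $V=\zeta I$, and zero loads and sensors. A local problem is entered by $|\cW|$ updates of each structure, and is removed afterwards in the same way.
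\end{proof}

\section{Cost of the Time Stepping}\label{sec:cost}
From now on, $M$ is lumped and the mesh is \emph{nonobtuse}, which means that all element stiffness matrices have nonpositive off-diagonal entries. Put $\Delta=-M^{-1}K$ and $\nu=\sqrt{\epsilon/\tau}$. Then $(\Delta v)_x$ is a nonnegative combination of the differences $v_{x'}-v_x$, and \eqref{eq:step} reads
\begin{align}\label{eq:point}
u-u^o=\tau_h\Delta w,\qquad\beta':=w+u^o+\epsilon_h\Delta u\in\partial I_\cG(u).
\end{align}

\subsection{Decay away from the interface}
\begin{lemma}[{\bf Bound on the chemical potential}]\label{lem:w}
Problem \eqref{eq:point} has a solution with $|w_x|\le p(1+4\nu)$ and $\epsilon_h|(\Delta u)_x|\le1+|w_x|$ at every node.
\end{lemma}
\begin{proof}
We may assume that every phase is present somewhere in $u^o$, and hence in $u$ by conservation of mass. Otherwise replace $u^o$ by $(1-t)u^o$ and let $t\downarrow0$ along a subsequence.

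Fix $j$, and let $x$ minimize $\chi=e_j\cdot(w-\nu u)$, so that $\Delta\chi\ge0$ at $x$. If phase $j$ is absent at $x$, then $e_j\cdot\Delta u\ge0$ and $e_j\cdot\Delta w\le0$ there. So $\Delta\chi=0$ at $x$, and every $x'$ with $K_{xx'}<0$ is also a minimizer. These edges connect the mesh, because the kernel of $K$ consists of constants. We may therefore choose $x$ so that phase $j$ is present at $x$.

At this node $e_j\cdot\beta'\ge0$ and $\nu\,e_j\cdot\Delta u\le e_j\cdot\Delta w\le2/\tau_h$. Thus $e_j\cdot w_x\ge-1-2\nu$. By minimality, $e_j\cdot w\ge-1-4\nu$ at all nodes. Since this holds for all $j$, the values of $w$ lie in $p(1+4\nu)\cG$.

Finally, $\beta_x'\cdot(u_{x'}-u_x)\le0$ for all $x'$, so $\beta'\cdot\Delta u\le0$. This gives $\epsilon_h|\Delta u|\le|w+u^o|$.
\end{proof}

The system \eqref{eq:point} is of fourth order and has no comparison principle. In a pure phase, however, a suitable convex function of $(u,w)$ is a subsolution of a second order equation. Put
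\[
R=1+\tau_h^{1/2}+\eta_h^{1/4}=\big(h+\tau^{1/2}+(\epsilon\tau)^{1/4}\big)/h .
\]

\begin{lemma}[{\bf A time step is localized at the interface}]\label{lem:decay}
If $\cI(u^o)\ne\emptyset$, then at every node
\[
|u_x-u_x^o|\le C\sqrt N\,R\,(1+\tau/\epsilon)\exp\big(-c\dist(x,\cI(u^o))/R\big).
\]
\end{lemma}
\begin{proof}
The bound is trivial on $\cI(u^o)$. By symmetry, it suffices to prove it on $\cP=\{x:u_x^o=e_0\}$. Take $w$ from Lemma \ref{lem:w}. For $1\le j\le p$ define, at all nodes,
\[
n_j=\tfrac p{p+1}(e_0-e_j),\qquad v_j=1-n_j\cdot u=1-u^{(0)}+u^{(j)},\qquad f_j=\nu^{-1}n_j\cdot(w+e_0).
\]
Let $\mathsf D=\sqrt{\eta_h}\,\Delta$, and note that $\sqrt{\eta_h}=\nu\tau_h=\epsilon_h/\nu$. On $\cP$ we have $f_j-\mathsf Dv_j=\nu^{-1}n_j\cdot\beta'$. Hence, on $\cP$,
\begin{align}\label{eq:signs}
\mathsf Df_j=-v_j,\qquad\mathsf Dv_j\le f_j\ \text{ if }u^{(0)}>0,\qquad\mathsf Dv_j\ge f_j\ \text{ if }u^{(j)}>0 .
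\end{align}
By Lemma \ref{lem:w} we can choose $\Theta=C(1+1/\nu)\ge9$ such that $|f_j|+|\mathsf Dv_j|\le\Theta$ everywhere. Put $v=\max_jv_j$, $f=\min_jf_j$, and
\[
\Psi=\max\Big\{\,v/2,\quad v-f,\quad\max_j(-\Theta f_j-v_j)\Big\}.
\]
Then $0\le\Psi\le C\Theta^2$. We claim that
\begin{align}\label{eq:sub}
\Theta\,\mathsf D\Psi\ge\Psi\qquad\text{on }\cP .
\end{align}

If a maximum of functions is attained by $\ell$ at a node, then $\mathsf D$ of the maximum is at least $\mathsf D\ell$ there. We also have $v/2\le v_j\le v$. So \eqref{eq:signs} gives $\mathsf Df\le-v/2$. If $v>0$, then a maximizing index $j$ has $u^{(j)}>0$, and so $\mathsf Dv\ge f$. There are three cases.
\begin{enumerate}
\item Let $\Psi=v/2$. Then $f\ge v/2$. If $v>0$, then $\mathsf D\Psi\ge f/2\ge\Psi/2$. If $v=0$, then $\mathsf D\Psi\ge0=\Psi$.
\item Let $\Psi=v-f>v/2$. Comparison with the third entry gives $v-f\ge-\Theta f-v$. Hence $-v/4\le f<v/2$, and so $v>0$. Therefore $\mathsf D\Psi\ge f+v/2\ge v/4\ge\Psi/5$.
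\item Let $\Psi=-\Theta f_j-v_j$. Then $f_j\le0$, $\Psi\le\Theta|f_j|$ and $\mathsf D\Psi\ge\Theta v_j-\mathsf Dv_j$. If $u^{(0)}>0$, the last expression is at least $|f_j|$ by \eqref{eq:signs}. If $u^{(0)}=0$, then $v_j\ge1$, and it is at least $|f_j|$ by the choice of $\Theta$.
\end{enumerate}
This proves \eqref{eq:sub}.

Put $\varrho=\Theta\sqrt{\eta_h}\le CR^2$. Then $(M+\varrho K)\Psi\le0$ on $\cP$. Let $\phi=\alpha\dist(\cdot,\cI(u^o))$ on $\cP$, and $\phi=0$ elsewhere, with $\alpha\le1$. An edge that leaves $\cP$ has both ends in $\cI(u^o)$, so $\phi$ changes by at most $\alpha$ along each edge. The symmetric part of $e^\phi Ke^{-\phi}$ has entries $K_{xx'}\cosh(\phi_x-\phi_{x'})$. Hence
\[
(c-C\varrho\alpha^2)\|e^\phi\Psi\|^2\le\ip{(M+\varrho K)\Psi}{e^{2\phi}\Psi}\le CNR^2\Theta^4 .
\]
The upper bound holds because only nodes outside $\cP$, where $\phi=0$, contribute positively. Take $\alpha$ to be a small constant times $1/R$, and use $|u-e_0|\le2v\le4\Psi$.
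\end{proof}

\subsection{One time step}
We keep the order parameter in an array, together with a list of its interface nodes. A time step modifies both in place.

\begin{theorem}[{\bf A time step at the cost of the band}]\label{th:step}
Let the mesh be quasi-uniform and nonobtuse, let the mass be lumped, and let $d$ and $p$ be fixed. Let $\epsilon,\tau>0$ and $0<\delta<1$. There is a deterministic algorithm with one setup of cost $N\cL^{O(1)}$, after which any number of steps can be made as follows. Given any $u^o\in\cG^\cN$, it returns $\tilde u\in\cG^\cN$ with
\[
\max_x|\tilde u_x-u_x|\le\delta,\qquad\cI(\tilde u)\subset\cI(u),
\]
where $u$ is the exact solution of \eqref{eq:step} on the whole mesh. The cost of the step is
\[
\Big(1+\#\{x:\dist(x,\cI(u^o))\le R\}\Big)\,\cL^{O(1)} .
\]
\end{theorem}
\begin{proof}
If $\cI(u^o)$ is empty, then $u^o$ is a single pure phase and $u=u^o$. Otherwise let $\zeta=X^{-C_1}$, with a large constant $C_1$. By Lemma \ref{lem:decay} there is a constant $C_2$ such that the part of $u-u^o$ outside
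\[
\cW=\{x:\dist(x,\cI(u^o))\le C_2R\cL\}
\]
has norm at most $\zeta$. Choose a maximal family of disjoint balls of radius $R$ centred in $\cI(u^o)$. The concentric balls of radius $(2+C_2\cL)R$ cover $\cW$. By \eqref{eq:std}, $|\cW|$ is at most $C\cL^d$ times the number of nodes in the statement. We list $\cW$ by breadth-first search.

\emph{The local problem.} Let $Z_x^0=\{0\}\times\R^p$, and let $Z_x=\R^{2p}$ on $\cW$. Let $u^b$ equal $0$ on $\cW$ and $u^o$ elsewhere. Put $b=T(\mathcal F-\cA(u^b,0))$, which is supported in $\cW$. At each node of $\cW$ take the vectors $(p\,e_j,0)$, $0\le j\le p$, as the $a_i$. Then $s\ge0$ says that the first component of $z$ lies in $\cG$ on $\cW$.

Put $z^*=(u-u^b,y)$. By Lemma \ref{lem:w}, $1+\|z^*\|+\|b\|\le Y:=X^C$, with $C$ independent of $C_1$. So Theorem \ref{th:ipm} applies, and gives a state $(z,s,\lambda)$ at the stated cost. Its setup does not depend on $u^o$.

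\emph{The error.} Let $e=z-Tz^*\in Z$, and recall that $\|z^*-Tz^*\|\le\zeta$. By \eqref{eq:step2} and the definition of $\partial I_\cG$, we have $\ip{\cA z^*-b}{e}\ge0$. By \eqref{eq:state},
\[
\ip{(\cA+\zeta I)z-b}{e}=\sum_i\lambda_i\big(s_i-(1+a_i^Tz^*)\big)\le\zeta .
\]
Subtracting gives
\[
\ip{\cA e}{e}+\zeta\|e\|^2\le\zeta+\zeta(Y+\Gamma)\|e\| .
\]
Hence $\|e\|\le CY$, and $|e|_K\le C\sqrt\zeta\,Y$ by \eqref{eq:coer}. Write $z=(\hat u-u^b,\hat y)$. The second block rows of \eqref{eq:state} and \eqref{eq:step2} give
\[
\sigma M(\hat u-u)=-K(\hat y-y)-\zeta\hat y .
\]
Since $\hat y-y$ is the second component of $e$, we obtain $\|\hat u-u\|\le C\sqrt\zeta\,Y/\sigma$.

For large $C_1$, the computed values of $\hat u$ are thus within $\delta/3$ of $u$. Project them onto $\cG$, and replace every value within $\delta/3$ of a vertex by that vertex. The result $\tilde u$ has error at most $\delta$, and it equals $u$ wherever $u$ is a vertex. So $\cI(\tilde u)\subset\cI(u)$. The new interface is found by scanning $\cW$ and its neighbours.
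\end{proof}

\subsection{Evolutions}
We now consider a binary alloy whose interface is resolved by a bounded number of mesh cells. For a fixed $C_0\ge1$, assume that
\begin{align}\label{eq:regime}
p=1,\qquad C_0^{-1}h^2\le\epsilon\le C_0h^2,\qquad\tau\le C_0h^2 .
\end{align}
Constants may now depend on $C_0$. Then $R\le C$, and a step costs $(1+|\cI(u^o)|)\cL^{O(1)}$. A bar denotes the mean with weights $M_{xx}$. The discrete free energy is $h^d\cE$, where
\[
\cE(u)=\tfrac12\epsilon_h|u|_K^2+\tfrac12\sum_xM_{xx}(1-u_x^2).
\]
Small energy alone does not bound the interface, because $u$ may be slightly mixed on a large set. For a solution of \eqref{eq:point} this forces large dissipation.

\begin{lemma}[{\bf Size of the interface}]\label{lem:count}
Assume \eqref{eq:regime} and $|\bar u|\le1-1/(2C_0)$. Then every solution of \eqref{eq:point} satisfies
\[
|\cI(u)|\le CS,\qquad\text{where }S=\cE(u)+h^{-2}|w|_K^2 .
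\]
\end{lemma}
\begin{proof}
We have $\|u-u^o\|\le C|w|_K$ and $\|\Delta u\|\le C|u|_K$. By \eqref{eq:coer} with $k=L$, we also have the Poincar\'e inequality $\|z-\bar z\|\le Ch^{-1}|z|_K$. A constant $\theta>0$ is chosen in Case 2.

\emph{Case 1: $|\bar w|\le1-\theta$.} At a node with $|u_x|<1$ we have $\beta_x'=0$, and therefore
\[
\theta\le(1-|u_x|)+|u_x-u_x^o|+|w_x-\bar w|+\epsilon_h|(\Delta u)_x| .
\]
Squaring and summing shows that there are at most $CS$ such nodes. Every other interface node is a neighbour of one of them, or lies on an edge across which $u$ jumps by $2$. There are at most $C\cE(u)$ such edges.

\emph{Case 2: $|\bar w|>1-\theta$.} We show that $N\le CS$. By symmetry, let $\bar w<-1+\theta$. Put $v=1-u$ and $F=w+1+u^o-u$. Then $\bar F<\theta$ and $|F|_K\le C|w|_K$. By \eqref{eq:point},
\begin{align}\label{eq:super}
\epsilon_h\Delta v+v\le F\quad\text{where }v<2,\qquad\Delta v\le0\quad\text{where }v=2 .
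\end{align}

By \eqref{eq:std}, the function $(r-\dist(x,\cdot))_+$ has Rayleigh quotient $|\cdot|_K^2/|\cdot|_M^2$ at most $C/r^2$. Fix an integer $r\ge2$, depending only on the constants, for which this is at most $1/(2\epsilon_h)$. Let $\psi\ge0$ minimize the quotient among nonzero functions supported in $\ball_r(x)$. Then $\epsilon_h\Delta\psi\ge-\psi/2$ at every node.

Suppose that $F\le3\theta$ on $\ball_{r+1}(x)$. Then $\epsilon_h\Delta v\le3\theta$ there. Since $v\ge0$, it follows that $v_{x''}\le C(v_{x'}+\theta)$ whenever $x'$ is in this ball and $K_{x'x''}\le-c$. For small $c$, edges of this kind connect the vertices of each element, because the mesh is shape regular and nonobtuse. Chaining the inequalities gives
\begin{align}\label{eq:harnack}
\max_{\ball_r(x)}(v+\theta)\le C_H\min_{\ball_r(x)}(v+\theta),
\end{align}
with $C_H\ge1$ independent of $\theta$. Choose $\theta_1=1/(2C_H)$ and $\theta=\theta_1/(7C_H)$.

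Suppose also that $v_x\le\theta_1$. Then $v\le1$ on $\ball_r(x)$ by \eqref{eq:harnack}. Testing the first inequality of \eqref{eq:super} with $M\psi$ gives $\frac12\ip{Mv}{\psi}\le3\theta\ip{M\mathbf 1}{\psi}$. So $v\le6\theta$ somewhere in $\ball_r(x)$, and \eqref{eq:harnack} gives $v\le\theta_1$ on all of $\ball_r(x)$. We have shown:
\begin{align}\label{eq:barrier}
\text{if }x\sim x'\text{ and }v_x\le\theta_1<v_{x'},\text{ then }F>3\theta\text{ somewhere in }\ball_{r+1}(x).
\end{align}

Let $\varsigma=1$ where $v\le\theta_1$, and $\varsigma=-1$ elsewhere. Define
\[
\chi_x=\min\Big\{1,\ \Big(3-\theta^{-1}\max_{\ball_{r+2}(x)}F\Big)_+\Big\}.
\]
By \eqref{eq:barrier}, $\chi$ vanishes at both ends of each edge along which $\varsigma$ changes. Along any edge, the change of $\chi$ is at most $\theta^{-1}$ times the largest change of $F$ along an edge within distance $r+3$. Hence $|\varsigma\chi|_K\le C|F|_K$. By Poincar\'e's inequality, $\varsigma\chi$ differs from a constant by at most $C\sqrt S$ in norm.

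If $\chi_x<1$, then $F-\bar F>\theta$ somewhere in $\ball_{r+2}(x)$. So $\|1-\chi\|^2\le C\|F-\bar F\|^2\le CS$. Also $|u_x-\varsigma_x|^2\le C(1-u_x^2)$. Thus $u$ differs from a constant by at most $C\sqrt S$ in norm, and
\[
cN\le(1-\bar u^2)\sum_xM_{xx}=\sum_xM_{xx}(1-u_x^2)+|u-\bar u|_M^2\le CS.\qedhere
\]
\end{proof}

\begin{theorem}[{\bf Cost of an evolution}]\label{th:evol}
Assume the hypotheses of Theorem \ref{th:step} and \eqref{eq:regime}. Let $u^0\in[-1,1]^\cN$ have mean at most $1-1/C_0$ in modulus, and let $E_0=h^d\cE(u^0)$. Make $k$ successive steps by Theorem \ref{th:step}, each from the previous output, with tolerance $\delta\le1/(2C_0kN)$. The total cost, including the setup, is at most
\[
\Big(N+(k+\tau^{-1})(1+E_0N)\Big)\cL^{O(1)} .
\]
If $E_0\le C_0\sqrt\epsilon$ and $k\tau\ge1$, the average cost of a step is at most $N^{1-1/d}\cL^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\tilde u^t$ be the computed states, with $\tilde u^0=u^0$. Let $(u^t,w^t)$ solve \eqref{eq:step} with $u^o=\tilde u^{t-1}$. The mean drifts by at most $k\delta\le1/(2C_0)$, so Lemma \ref{lem:count} applies at every step. Testing \eqref{eq:step} with $u^o-u$ gives the energy inequality
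\[
\cE(u^t)+\tau_h|w^t|_K^2\le\cE(\tilde u^{t-1}).
\]
Moreover $\cE(\tilde u^t)\le\cE(u^t)+CN\delta$. So $\cE(u^t)$ and $\tau_h\sum_t|w^t|_K^2$ are at most $\cE(u^0)+C$. Since $\cI(\tilde u^t)\subset\cI(u^t)$ and $h^2\tau_h=\tau$, Lemma \ref{lem:count} gives
\[
\sum_{t=1}^k|\cI(\tilde u^t)|\le C(k+\tau^{-1})(1+\cE(u^0)).
\]
The setup and the first step cost $N\cL^{O(1)}$, and $\cE(u^0)\le CE_0N$. This proves the first claim. For the second, use $E_0\le Ch$, $N/k\le N\tau\le CNh^2$ and $h\asymp N^{-1/d}$.
\end{proof}

The energy condition holds, for example, when $u^0=1$ at the nodes of a fixed polyhedron and $u^0=-1$ at the others.

\section{Conclusion}
Truncation destroys the inf-sup constant of the Cahn-Hilliard saddle point problem in the norms of \cite{Kumar}, but it preserves the weighted coercivity \eqref{eq:adm}. On quasi-uniform meshes this gives a solver that is uniform over all truncations and can be updated at polylogarithmic cost per node. On nonobtuse meshes with lumped mass it yields a time step whose cost, after one setup, is governed by a band around the interface.

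These are complexity bounds. The powers of the logarithms are large, the constants of Lemma \ref{lem:count} grow quickly with $C_0$, and we report no numerical experiments. Theorem \ref{th:evol} controls the error of each step, and does not bound the growth of these errors along the evolution. We have proved it only for binary alloys in the regime \eqref{eq:regime}, whereas Theorem \ref{th:step} has neither restriction.

\begin{thebibliography}{99}\small
\bibitem{Bal} T. Balaban. Regularity and decay of lattice Green's functions. \emph{Comm. Math. Phys.} 89, 1983.
\bibitem{BN} L. Ba\v nas and R. N\"urnberg. A multigrid method for the Cahn-Hilliard equation with obstacle potential. \emph{Appl. Math. Comput.} 213, 2009.
\bibitem{BNS} J. W. Barrett, R. N\"urnberg and V. Styles. Finite element approximation of a phase field model for void electromigration. \emph{SIAM J. Numer. Anal.} 42, 2004.
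\bibitem{BBG} L. Blank, M. Butz and H. Garcke. Solving the Cahn-Hilliard variational inequality with a semi-smooth Newton method. \emph{ESAIM Control Optim. Calc. Var.} 17, 2011.
\bibitem{BE} J. F. Blowey and C. M. Elliott. The Cahn-Hilliard gradient theory for phase separation with non-smooth free energy, Parts I and II. \emph{European J. Appl. Math.} 2, 1991, and 3, 1992.
\bibitem{BSB} J. Bosch, M. Stoll and P. Benner. Fast solution of Cahn-Hilliard variational inequalities using implicit time discretization and finite elements. \emph{J. Comput. Phys.} 262, 2014.
\bibitem{vdB} J. van den Brand. A deterministic linear program solver in current matrix multiplication time. \emph{SODA}, 2020.
\bibitem{CH} J. W. Cahn and J. E. Hilliard. Free energy of a nonuniform system I. \emph{J. Chem. Phys.} 28, 1958.
\bibitem{CPW} L. Chen, R. Peng and D. Wang. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629.
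\bibitem{CLS} M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. \emph{STOC}, 2019.
\bibitem{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
\bibitem{Dim} J. Dimock. The renormalization group according to Balaban I. Small fields. arXiv:1108.1335.
\bibitem{Dong} S. Dong, Y. Gao, G. Goranci, Y. T. Lee, R. Peng, S. Sachdeva and G. Ye. Nested dissection meets IPMs: planar min-cost flow in nearly-linear time. \emph{SODA}, 2022.
\bibitem{DLY} S. Dong, Y. T. Lee and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. \emph{STOC}, 2021.
\bibitem{DGGP} D. Durfee, Y. Gao, G. Goranci and R. Peng. Fully dynamic spectral vertex sparsifiers and applications. arXiv:1906.10530.
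\bibitem{GK} C. Gr\"aser and R. Kornhuber. Nonsmooth Newton methods for set-valued saddle point problems. \emph{SIAM J. Numer. Anal.} 47, 2009.
\bibitem{GKS} C. Gr\"aser, R. Kornhuber and U. Sack. Nonsmooth Schur-Newton methods for multicomponent Cahn-Hilliard systems. \emph{IMA J. Numer. Anal.} 35, 2015.
\bibitem{KMY} M. Kojima, S. Mizuno and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. \emph{Math. Programming} 44, 1989.
\bibitem{Kumar} P. Kumar. Preconditioners for saddle point problems on truncated domains in phase separation modelling. arXiv:1709.10339.
\bibitem{MDHY} V. Minden, A. Damle, K. L. Ho and L. Ying. A technique for updating hierarchical skeletonization-based factorizations of integral operators. arXiv:1411.5706.
\bibitem{NPV} R. H. Nochetto, M. Paolini and C. Verdi. A dynamic mesh algorithm for curvature dependent evolving interfaces. \emph{J. Comput. Phys.} 123, 1996.
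\bibitem{Owh} H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. \emph{SIAM Review} 59, 2017.
\bibitem{Zul} W. Zulehner. Nonstandard norms and robust estimates for saddle point problems. \emph{SIAM J. Matrix Anal. Appl.} 32, 2011.
\end{thebibliography}
\end{document}
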